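# The limits of caching in credal probabilistic circuits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Credal probabilistic circuits; Sum-product networks; Imprecise probabilities; Preprocessing; Fine-grained complexity

**Abstract.** A credal sum-product network yields the lower expectation of a function of one variable in a single pass, whether or not its graph has cycles. We determine how much of this work can be saved when many functions are queried. Let the variable have a fixed number $k\ge3$ of values, and assume the Strong Exponential Time Hypothesis (SETH). Consider circuits of size $N$, batches of $N^\mu$ queries, additive error $N^{-\nu}$, and input numbers of polylogarithmic length. We prove that the optimal exponent of the running time is $\max\{\mu,\,1+\min\{\mu,\nu(k-2)/2\}\}$. The lower bound holds for shallow $\epsilon$-contaminated circuits with cycles, for every fixed rational $0<\epsilon<1$. It also holds for shallow trees whose local credal sets are listed by their vertices. In neither model can polynomial-time preprocessing save a polynomial factor per query. In contrast, $\epsilon$-contaminated trees admit polynomial-time preprocessing with very fast queries if their height is logarithmic or if $k=3$. Under SETH, this fails for deep trees and high-precision queries as soon as $k=4$.

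## 1. Introduction

Sum-product networks (SPNs) represent probability distributions by circuits that support inference in linear time [14]. Credal sum-product networks (CSPNs) replace the weight vector of each sum node by a set of such vectors [11]. Inferences then become lower and upper expectations. A common choice of set is the $\epsilon$-contamination of a learned weight vector.

Montalván Hernández et al. [12] show that one bottom-up pass computes these bounds exactly for non-negative factorizing functions, on any graph. Among their directions for future work is speeding up inference by caching computations. Caching at the nodes is known to help in experiments [5]. For a precise SPN and a single queried variable, it removes the cost of the circuit altogether: once the marginal distribution is stored, each further expectation takes a constant number of operations.

In this paper we ask whether the same is possible for CSPNs. We consider the simplest queries covered by [12], namely functions of one variable with a fixed number $k$ of values. There are two natural strategies. One can repeat the pass for every query. Alternatively, for additive error $\delta$, one can tabulate about $\delta^{-(k-2)/2}$ values. Our first result, Theorem 1, says that under the Strong Exponential Time Hypothesis (SETH) the better of these two strategies has the optimal exponent. This holds for every $k\geq3$ and every polynomial relation between circuit size, number of queries and accuracy. For example, with one ternary variable, answering $N$ queries on a circuit of size $N$ to within $N^{-2}$ takes time $N^{2-o(1)}$.

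Our other results locate the models that admit a *cache*, meaning polynomial-time preprocessing after which a query saves a polynomial factor over a pass. Table 1 summarizes them. Cycles do not affect the cost or the exactness of a single query of this kind. Yet among $\epsilon$-contaminated circuits of logarithmic height, trees admit a cache and graphs with cycles do not.

**Table 1.** Existence of a cache (Definition 2) for a variable with $k$ values. The positive entries are unconditional. The negative entries assume SETH, and the starred one uses $N^{o(1)}$ bits of precision.

| Model | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|
| Contaminated tree, height $O(\log N)$ | ✓ | ✓ | ✓ (Theorem 3) |
| Contaminated tree, any height | ✓ | ✓ (Theorem 3) | ×* (Theorem 4) |
| Contaminated graph with cycles, height $O(\log N)$ | ✓ | × (Theorem 2) | × |
| Tree with listed vertices, height $O(\log N)$ | ✓ | × (Theorem 2) | × |

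The hardness results in [11,12] concern a single query with a sign-changing function, so they do not apply here. The closest lower bound that we know concerns maximum inner products, which is the task solved by one vacuous sum node over $N$ leaves. Chen [4] proves that this task needs near-quadratic time under SETH in dimension $2^{O(\log^*N)}$. That dimension must grow, since explicit point sets in fixed dimension can be preprocessed efficiently [1,6]. Our lower bounds hold with three values because they exploit the layers of the circuit.

We use several known ideas. The division of a satisfiability instance between data and queries is due to Williams [16]. Iterated zigzag maps, and their relation to the parabola, come from work on neural networks [15,17]. The exponent $(k-2)/2$ is that of the classical approximation of convex bodies [2,7], which we implement with the Moreau envelope [13]. Our counting argument for trees resembles Khovanskii's use of Rolle's theorem [10]. The recursion for deep trees is in the spirit of lower bounds for parametric optimization and planar shadows of polytopes [3,8].

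Section 2 fixes the models and problems, and Section 3 gives the tabulation algorithm. Section 4 proves four lemmas, from which Section 5 derives the main results. Section 6 treats deep trees, and Section 7 concludes.

## 2. Preliminaries

### 2.1. CSPNs queried on one variable

Let $X$ take values in $\{0,\dots,k-1\}$, where $k$ is a constant. A *query* is a function $f:\{0,\dots,k-1\}\to[0,1]$. Other real functions reduce to this case by shifting and scaling, and upper expectations reduce to lower ones through $1-f$.

Suppose that a smooth and decomposable CSPN has further variables. Nodes without $X$ in their scope then have value one, and each remaining product node passes on the value of one child. Removing these nodes does not increase size or height, and it preserves trees. We therefore consider CSPNs over $X$ alone.

Such a CSPN is a directed acyclic graph with root $R$. Each leaf $D$ carries a distribution for $X$. Each other node $S$ is a sum node and carries a closed convex set $\mathcal W_S$ of probability vectors on its children. Choosing one vector at every sum node gives an SPN. The algorithm of [12] computes

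$$\underline D(f)=\mathbb E_D(f),\qquad \underline S(f)=\min_{w\in\mathcal W_S}\sum_{C\in\operatorname{ch}S}w_C\,\underline C(f). \tag{1}$$

We call these numbers the *values* of the nodes. The value $\underline R(f)$ is the minimum of the expectation of $f$ over all the SPNs [12, Theorem 1]. Indeed, choosing minimizers bottom-up minimizes all nodes simultaneously.

A CSPN is a *tree* if each node other than $R$ has one parent. Otherwise it has a *cycle*, that is, two directed paths that share only their endpoints. Its *height* is the length of its longest directed path. It is *layered* if all paths from the root to a leaf have the same length.

### 2.2. Local credal sets

A CSPN is *listed* if every $\mathcal W_S$ is given as the convex hull of a list of vectors, each stored by its non-zero entries. A *vacuous* node lists the unit vectors and computes a minimum. A *uniform* node lists only the uniform vector and computes an average.

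Fix a rational $\epsilon\in(0,1)$. A CSPN is *contaminated* if every sum node has a nominal probability vector $w$, and $\mathcal W_S$ consists of the vectors $(1-\epsilon)w+\epsilon v$ for all probability vectors $v$. In that case

$$\underline S(f)=(1-\epsilon)\sum_Cw_C\,\underline C(f)+\epsilon\min_C\underline C(f). \tag{2}$$

The *size* $N$ counts nodes, edges and listed entries. In both models, a pass takes $O(N)$ arithmetic operations. Each node is non-expansive in the maximum norm, so fixed-point arithmetic with $O(\log(N/\delta))$ bits gives error at most $\delta$.

### 2.3. Batches and caches

Running times refer to a random access machine. Logarithms are to base two.

**Definition 1** *(Batch problem).* For positive rationals $\mu,\nu$, an instance of $\mathrm{Batch}(\mu,\nu)$ consists of a CSPN of size $N$ and at most $N^\mu$ queries. All numbers are rationals of at most $\log^2N$ bits. The task is to return $\underline R(f)$ to within $N^{-\nu}$ for every query $f$.

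**Definition 2** *(Cache).* A class of CSPNs *admits a cache* if there are constants $c,\gamma>0$ and an algorithm with the following behaviour. It receives a CSPN of size $N$ from the class and a precision $\beta\ge\log N$ that bounds the bit length of its numbers. After time $O((N\beta)^c)$, it answers any query with $\beta$-bit values to within $2^{-\beta}$, in time $O(N^{1-\gamma}\beta^c)$. The cache is *fast* if queries take time $O(\beta^c)$.

A non-constant query can be written as $f=\min f+(\max f-\min f)g$, and then

$$\underline R(f)=\min f+(\max f-\min f)\,\underline R(g).$$

The function $g$ is zero at one value of $X$ and one at another. It is therefore enough to handle $k(k-1)$ families of queries, each parameterized by $x\in[0,1]^r$, where

$$r:=k-2.$$

In particular, for $k=2$ two stored numbers form a fast cache.

### 2.4. Satisfiability

SETH [9] states that for every $\gamma>0$ there is a clause width for which satisfiability on $n$ variables cannot be decided in time $O(2^{(1-\gamma)n})$. To refute it, it suffices to achieve this time, for one $\gamma>0$, on all CNF formulas with $m\le2^{\sqrt n}$ clauses.

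Given such a formula, put $b=\lceil\sqrt n\rceil$ and $M=2^b$. Divide its first $n_1=bP$ variables into $P$ blocks of size $b$. An assignment to them is a string of *digits* $a\in\{0,\dots,M-1\}^P$.

Let $y$ be an assignment to the other $n_2=n-n_1$ variables, $\kappa$ a clause and $p$ a block. Define $s_{y,\kappa,p}(j)=0$ if $\kappa$ is satisfied by $y$ or by assigning $j$ to block $p$, and $s_{y,\kappa,p}(j)=1$ otherwise. Then

$$V(a):=\min_y\ \frac1m\sum_\kappa\ \min_p\ s_{y,\kappa,p}(a_p) \tag{3}$$

is zero if $a$ extends to a satisfying assignment, and is at least $1/m$ otherwise.

The *test tree* is the layered listed tree of height three that mirrors (3). It has a vacuous root, a layer of uniform nodes, a layer of vacuous nodes, and one input for each triple $(y,\kappa,p)$.

## 3. Algorithm for repeated inference in CSPNs

We first give the upper bound. It uses the circuit only through the values returned by (1).

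**Proposition 1** *(Tabulation).* *Let $k\ge3$, and consider a listed or contaminated CSPN of size $N$ with $\beta$-bit numbers. After preprocessing in time $N\delta^{-r/2}\operatorname{poly}(\beta,\log(N/\delta))$, every $\beta$-bit query can be answered to within $\delta$ in time $\operatorname{poly}(\beta,\log(N/\delta))$.*

**Proof.** We begin with a search procedure. Let $F$ be convex and $O(1)$-Lipschitz on an interval, with values available to within $\eta$. Estimate $F$ at the two trisection points, and discard the outer third next to the larger estimate. By convexity, this raises the minimum by at most $2\eta$. After $O(\log(1/\eta))$ rounds, the minimum is known to within $O(\eta\log(1/\eta))$.

Partial minimization preserves convexity and the Lipschitz bound, so the procedure can be nested. On a cube of fixed dimension, it finds the minimum value to within $\eta\operatorname{polylog}(1/\eta)$ using $\operatorname{polylog}(1/\eta)$ evaluations.

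Now fix one of the families of Section 2.3, and write $L(x)$ for its lower expectation. The function $L$ is a minimum of affine functions with gradients in $[0,1]^r$. Define

$$U(z)=\max_{y\in[0,1]^r}\Big(L(y)-\tfrac12\|y-z\|^2\Big).$$

Then $U$ is concave, being a partial maximum of a jointly concave function. Also, $U(z)+\frac12\|z\|^2$ is convex, being a maximum of affine functions of $z$. Moreover,

$$L(x)=\min_{z\in[-1,1]^r}\Big(U(z)+\tfrac12\|x-z\|^2\Big). \tag{4}$$

Taking $y=x$ shows that the right side is at least $L(x)$. Equality holds at $z=x-g$, where $g\in[0,1]^r$ is a supergradient of $L$ at $x$, because $y=x$ is then the maximizer.

Use the search procedure to tabulate $U$ on a grid in $[-1,1]^r$ of spacing $\Theta(\sqrt\eta)$. Multilinear interpolation at $z$ returns $\mathbb E\,U(Z)$, where $Z$ is a random corner of a grid cell and has mean $z$. The two convexity properties give

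$$U(z)-\tfrac12\mathbb E\|Z-z\|^2\le\mathbb E\,U(Z)\le U(z).$$

The interpolation error is therefore $O(\eta)$. To answer a query, apply the search procedure to the convex problem (4), reading $U$ from the table. The total error is $\eta\operatorname{polylog}(1/\eta)$, so we may take $\eta=\delta/\operatorname{polylog}(1/\delta)$. □

## 4. Intermediate results

The first three lemmas provide the hard instances. The fourth bounds the number of linear pieces of a shallow tree.

**Lemma 1** *(Simulation by contaminated nodes).* *Let $\psi(z)=(1-\epsilon)(1+\epsilon z)$. A layered listed CSPN of size $N$ and height $h$ can be converted into a contaminated CSPN of size $O(N)$ and height $2h$, whose root value is the iterate $\psi^h(\underline R(f))$ for every query with $f(0)=0$ and $f(1)=1$.*

*Trees made of vacuous and uniform nodes remain trees. The identity for the root value also holds if contaminated CSPNs are substituted for the original leaves.*

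**Proof.** For each vector $v$ listed at $S$, create a contaminated node. Its children are the nodes in the support of $v$, with nominal weights $v$, and a new leaf concentrated at $0$, with nominal weight zero. All values lie in $[0,1]$, so by (2) this node has value $(1-\epsilon)\sum_Cv_C\underline C(f)$.

Replace $S$ by a contaminated node whose children are these new nodes and a new leaf concentrated at $1$. Put all nominal weight on that leaf. The resulting value is

$$(1-\epsilon)+\epsilon(1-\epsilon)\min_v\sum_Cv_C\underline C(f).$$

Since $\psi$ is affine and increasing, it commutes with minima and convex combinations. The identity follows by induction on the layers. At a vacuous or uniform node, each child belongs to only one support, so no cycle is created. □

Next, put $K=2M$ and $\lambda=1/(8K^2)$. Let $c:[0,1]\to\mathbb R$ be the piecewise linear interpolant of $(3t-t^2)/8$ on the grid $\{0,1/K,\dots,1\}$.

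**Lemma 2** *(A sum node with a prescribed perturbation).* *Let $s:[0,1]\to[0,1]$ be linear between consecutive grid points. There is a sum node with three children and $K$ listed vectors that has the following property. If the children have values $z$, $z+ut$ and $z+u$, where $u>0$ and $t\in[0,1]$, then the node has value*

$$z+u\big(c(t)+\lambda s(t)\big).$$

**Proof.** Put $g=c+\lambda s$. On the grid, the second differences of $c$ equal $-2\lambda$, and those of $\lambda s$ are at most $2\lambda$. Hence $g$ is concave and is the minimum of the $K$ lines $\alpha t+\alpha'$ that extend its pieces.

The slopes of $c$ lie in $[1/8,3/8]$, and those of $\lambda s$ lie in $[-1/8,1/8]$. Thus $0\le\alpha\le1/2$. Concavity gives $\alpha'\ge g(0)\ge0$, and $\alpha\geq0$ gives $\alpha'\le\max g\le1/4+\lambda\le1/2$. List the probability vectors $(1-\alpha-\alpha',\alpha,\alpha')$. □

**Lemma 3** *(Reading a digit).* *Let $P=rd$. For each string $a\in\{0,\dots,M-1\}^P$ there are a query $f_a$, with $f_a(0)=0$ and $f_a(1)=1$, and a number $z(a)$ such that the following holds. For every position $p$ and every $s:\{0,\dots,M-1\}\to\{0,1\}$, there is a layered listed tree of height $d+1$ and size $O(P3^dM)$ whose value at every $f_a$ is*

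$$z(a)+\frac{\lambda^d}{P}\,s(a_p). \tag{5}$$

*The weights and query values have $O(bP)$ bits. Each tree can be built in time polynomial in its size, and each $f_a$ and $z(a)$ in time polynomial in $bP$.*

**Proof.** Divide the digits into $r$ groups of $d$, one for each of the values $2,\dots,k-1$ of $X$. For a group with digits $a_1,\dots,a_d$, define

$$t_{d+1}=0,\qquad t_i=(2a_i+t_{i+1})/K.$$

Let $f_a$ equal $t_1$ at the value assigned to that group. Three point-mass leaves then supply the values $0$, $t_1$ and $1$.

Let $\omega$ be the zigzag function that interpolates $\omega(j/K)=j\bmod2$. We have $t_i\in[2a_i/K,(2a_i+1)/K]$ and $\omega(t_i)=t_{i+1}$. Suppose that three nodes have values

$$z_i,\qquad z_i+\lambda^{i-1}t_i,\qquad z_i+\lambda^{i-1}. \tag{6}$$

Apply Lemma 2 to them with the functions $0$, $\omega$ and $1$. The three new nodes satisfy (6) for $i+1$, with $z_{i+1}=z_i+\lambda^{i-1}c(t_i)$. Starting from $z_1=0$, we obtain (6) for every $i\le d$.

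To read $a_i$, apply Lemma 2 to (6) with a different function. It takes the value $\lambda^{d-i}s(j)$ at both $2j/K$ and $(2j+1)/K$, and the value zero at $1$. The new node has value $z_{i+1}+\lambda^ds(a_i)$.

Copy shared nodes to obtain a tree, which does not change (1). Pad it to height $d$ with single-child nodes. It has size $O(3^dM)$.

Finally, build one such tree for each of the $P$ positions. Use $s$ at position $p$ and the zero function elsewhere, and join the trees by a uniform node. Its value is (5), where $z(a)$ is the average of the offsets $z_{i+1}$. This average depends on neither $p$ nor $s$. The bounds on time and bit length follow from the explicit formulas. □

**Lemma 4** *(Sign patterns on a binary tree).* *Let $\mathcal T$ be a rooted tree with at most two children per node and at most $H$ levels. Suppose that its nodes carry functions on $\mathbb R^k$ of the form*

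$$\varphi_v=a_v+\sum_{w\in\operatorname{de}v}c_{vw}\min\{\varphi_w,0\},$$

*where $a_v$ is affine, $c_{vw}$ is real, and $\operatorname{de}v$ is the set of proper descendants of $v$. As $x$ ranges over $[0,1]^k$, the pattern $\sigma(x)=\{v:\varphi_v(x)<0\}$ takes at most $2^k(2^H+2k)^k(6k)^{kH}$ values.*

**Proof.** Give the root level $H$, and give each child one level less than its parent. A *constraint* is either a node or one of the $2k$ facets of the cube. Facets have level zero and carry the functions $x_i$ and $1-x_i$.

For $\sigma\subseteq\mathcal T$, define affine functions recursively by

$$\varphi_v^\sigma=a_v+\sum_{w\in\sigma\cap\operatorname{de}v}c_{vw}\varphi_w^\sigma.$$

For facets, put $\varphi_v^\sigma=\varphi_v$. Note that $\varphi_v^{\sigma(x)}(x)=\varphi_v(x)$.

*General position.* Choose one witness point for each pattern. Add small positive constants $\tau_v$ to the functions $a_v$, each much larger than those of its descendants. Every witness keeps its pattern, and no node function vanishes there. This remains true on an open set of vectors $\tau$.

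For each $\sigma$, the linear parts of the $\varphi_v^\sigma$ do not depend on $\tau$. Their constant terms are an invertible triangular affine function of $\tau$. A generic $\tau$ in the open set therefore ensures the following property: for every $\sigma$, constraints whose functions $\varphi^\sigma_v$ have a common zero have independent linear parts.

In particular, the set $J(x)$ of constraints that vanish at $x$ has at most $k$ elements. For a set $J$ of $k$ constraints, let $Z(J)$ count the points of the cube with $J(x)=J$. Let $\operatorname{lev}J$ be the sum of the levels in $J$. We claim that

$$Z(J)\le(6k)^{\operatorname{lev}J}. \tag{7}$$

*Proof of (7).* We use induction on $\operatorname{lev}J$. If $J$ contains only facets, then $Z(J)\le1$. Otherwise, let $u\in J$ have maximal level, and let $E$ be the set of proper descendants of nodes in $J$. All members of $E$ have lower level than $u$.

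Take $x$ with $J(x)=J$, and put $\sigma=\sigma(x)$. Let $Q$ be the polytope of points of the cube at which $\varphi_w^\sigma\le0$ for $w\in E\cap\sigma$ and $\varphi_w^\sigma\ge0$ for $w\in E\setminus\sigma$. By induction up the tree, $\varphi_v=\varphi_v^\sigma$ on $Q$ for all $v\in E\cup J$.

The equations $\varphi_v^\sigma=0$ for $v\in J\setminus\{u\}$ define a line through $x$. Choose an endpoint $y$ of its intersection with $Q$. At $y$, some further constraint $w\notin J$ vanishes, and $w$ is a facet or a member of $E$. Hence $J(y)=(J\setminus\{u\})\cup\{w\}$.

Given $J$ and $y$, there are at most two possibilities for $x$. Indeed, the signs at $y$ determine $\sigma$ on $E\setminus J(y)$, and no member of $J$ belongs to $\sigma$. So $\sigma\cap E$ is known except for the membership of $w$. This set determines the functions $\varphi_v^\sigma$ for $v\in J$, whose unique common zero is $x$.

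At most $k2^i$ candidates for $w$ lie $i$ levels below $u$. This also covers the $2k$ facets, since $i\geq1$ and no node has level zero. The induction hypothesis gives

$$Z(J)\le2\sum_{i\ge1}k2^i(6k)^{\operatorname{lev}J-i}=\frac{4k}{6k-2}(6k)^{\operatorname{lev}J}\le(6k)^{\operatorname{lev}J}.$$

*Counting patterns.* For a realized pattern $\sigma$, impose its weak sign conditions on all the functions $\varphi_v^\sigma$. This defines a non-empty polytope in the cube, on which $\varphi_v=\varphi_v^\sigma$. At an extreme point $x$ of this polytope, $|J(x)|=k$, and $\sigma$ differs from $\sigma(x)$ only within $J(x)$. Each such point thus accounts for at most $2^k$ patterns. There are at most $(2^H+2k)^k$ sets $J$, and each has $\operatorname{lev}J\le kH$. The bound follows from (7). □

## 5. Main results

### 5.1. Batches of queries

**Theorem 1** *(Optimal exponent for batches).* *Fix $k\ge3$, a rational $\epsilon\in(0,1)$, and positive rationals $\mu,\nu$. Put*

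$$\theta=\min\{\mu,\ \nu(k-2)/2\}.$$

*On listed and on contaminated CSPNs, $\mathrm{Batch}(\mu,\nu)$ can be solved in time $N^{\max\{\mu,1+\theta\}+o(1)}$.*

*Under SETH, for no $\gamma>0$ can it be solved in time $O(N^{1+\theta-\gamma})$ on either of the following classes:*

1. *contaminated CSPNs of height at most $\log N$;*
2. *listed trees of height at most $\log N$.*

Writing the output can take time $N^\mu$, so the exponent $\max\{\mu,1+\theta\}$ is optimal under SETH.

**Proof.** For the upper bound, use one pass per query if $\theta=\mu$, and Proposition 1 otherwise.

For the lower bound, suppose that such an algorithm exists, with $\gamma<1$. Choose a rational $\theta'$ with $\max\{0,\theta-\gamma/2\}<\theta'<\theta$. Given a formula as in Section 2.4, set

$$d=\left\lfloor\frac{\theta'n}{(1+\theta')rb}\right\rfloor,\qquad P=rd.$$

Then $d\le\sqrt n$, $n_1\le\theta'n_2$ and $n_2=n/(1+\theta')+O(\sqrt n)$.

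At input $(y,\kappa,p)$ of the test tree, attach the tree of Lemma 3 for $p$ and $s_{y,\kappa,p}$. The result is a layered listed tree of height $h=d+4$. All its inputs have the same offset $z(a)$, so

$$\underline R(f_a)=z(a)+\frac{\lambda^d}{P}V(a).$$

For the first class, also apply Lemma 1. In both cases the size satisfies $2^{n_2}\le N\le2^{n_2+O(\sqrt n)}$. The height is $O(\sqrt n)$ and the numbers have $O(n)$ bits. For large $n$, these are within the permitted bounds.

If $a$ extends to a satisfying assignment, the root value equals the reference value $z(a)$, or $\psi^h(z(a))$ in the contaminated case. This reference value is computable in time polynomial in $n$. Otherwise, the root value exceeds it by at least

$$\frac{(\epsilon(1-\epsilon))^h\lambda^d}{Pm}=2^{-2n_1/r-O(\sqrt n)}\ge N^{-2\theta'/r-o(1)}.$$

Here we used $\lambda=2^{-2b-5}$ and $n_1=rbd$. Since $2\theta'/r<\nu$, this gap exceeds $2N^{-\nu}$ for large $n$.

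Submit all the $2^{n_1}\le N^\mu$ queries $f_a$. Comparing the answers with the reference values decides satisfiability. Building the instance and making the comparisons takes time $(2^{n_1}+2^{n_2})2^{O(\sqrt n)}$. The assumed algorithm takes time

$$O\big(N^{1+\theta'-\gamma/2}\big)=2^{\left(1-\frac{\gamma}{2(1+\theta')}\right)n+O(\sqrt n)}.$$

This contradicts SETH. □

The zero nominal weights in Lemma 1 are not essential. Mixing every nominal vector with a fraction $\eta$ of the uniform vector changes the root value by at most $\eta$ times the height. One can take $\eta$ far below the gap while keeping $O(n)$ bits.

### 5.2. Hardness of caching

**Theorem 2** *(No cache for cycles or listed sets).* *Under SETH, for every $k\ge3$, neither class in Theorem 1 admits a cache.*

**Proof.** Suppose that a cache exists with constants $c$ and $\gamma<1$. We may take $c$ to be an integer. Put $\mu=c$ and $\nu=2c/r$, so that $\theta=c$. With precision $\beta=\lceil\log^2N\rceil$, the cache solves $\mathrm{Batch}(\mu,\nu)$ in time

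$$N^{c+o(1)}+N^{c+1-\gamma+o(1)}.$$

This contradicts Theorem 1. □

### 5.3. Caches for contaminated trees

**Theorem 3** *(Tree structures).* *The following classes admit a fast cache:*

1. *contaminated trees of height at most $C\log N$, for any fixed $k$ and $C$;*
2. *contaminated trees of any height, for $k=3$.*

**Proof.** In both cases we compute, in polynomial time, a list of affine functions whose minimum is the lower expectation. Write $\ell(S)$ for the number of leaves below $S$, counting a leaf as lying below itself. Sum nodes with one child can be removed.

*Case 1.* Evaluate the minimum in (2) by a binary tournament among the children. By Kraft's inequality, we can place each child $S'$ of $S$ at depth at most $\lceil\log(\ell(S)/\ell(S'))\rceil$ in this tournament. Substituting the tournaments into one another gives a binary tree of comparisons. Its number of levels is at most $H=\lceil(C+1)\log N\rceil$, because the logarithms telescope along each path.

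A comparison of $u$ and $u'$ returns $u'+\min\{\varphi,0\}$, where $\varphi=u-u'$. These differences, viewed as functions of $f\in[0,1]^k$, have the form required by Lemma 4. They therefore have $N^{O(1)}$ sign patterns.

A pattern selects one child at every sum node. Placing the contaminating mass on that child gives an SPN in the credal model. Its expectation is at least $\underline R(f)$ for every $f$, with equality for the queries that realize the pattern. Hence $\underline R$ is the minimum of $N^{O(1)}$ linear functions.

The patterns can be listed bottom-up. At each comparison, pair the realized patterns of its two subtrees and append either sign. Keep a candidate if its system of strict and weak linear inequalities is feasible in the cube. Lemma 4 bounds every intermediate list.

*Case 2.* Each family of Section 2.3 has one parameter, and each node value is a concave piecewise linear function of it. We claim that the function at $S$ has at most $\ell(S)^2$ pieces.

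Let the children have $p_1,\dots,p_j$ pieces and $\ell_1\ge\dots\ge\ell_j$ leaves. Put $Q=\sum_{i\ge2}p_i$. The minimum over the children is the minimum of the first child's function and $Q$ lines. Taking the minimum of a concave function and one line creates at most two breakpoints. The weighted sum in (2) has only the breakpoints of the children. By induction, the number of pieces at $S$ is at most

$$p_1+3Q\le\ell_1^2+3\sum_{i\ge2}\ell_i^2\le\Big(\sum_i\ell_i\Big)^2.$$

The pieces can thus be computed bottom-up in polynomial time.

*Answering queries.* In both cases, each listed function is the expectation under an SPN with extreme weights, so its coefficients have polynomial bit length. Round them to $\beta+O(1)$ bits.

In fixed dimension, $q$ hyperplanes can be preprocessed in polynomial time so that a point is located in their arrangement with $O(\log q)$ linear tests [6]. Apply this to the hyperplanes on which two rounded functions agree, and store a minimizing function for each face. A query then takes $O(\log N)$ operations on $O(\beta)$-bit numbers. □

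## 6. The impact of height on trees

We now show that the height restriction in Theorem 3 cannot be dropped when $k\ge4$. We use four values and give any others probability zero. For $x\in[0,1]^2$, let $f_x=(0,1,x_1,x_2)$. Its expectation under the uniform distribution is $u(x)=(1+x_1+x_2)/4$.

**Lemma 5** *(Reading a digit with a contaminated tree).* *For $M\geq2$ and $d\geq1$, there are points $x_a\in(0,1)^2$, indexed by $a\in\{0,\dots,M-1\}^d$, with the following property. For every $p\le d$ and every $s:\{0,\dots,M-1\}\to\{0,1\}$, there is a contaminated tree whose value at $f_{x_a}$ equals $u(x_a)$ if $s(a_p)=0$, and is at least $u(x_a)+2^{-T}$ if $s(a_p)=1$. Here $T=(2^dM)^{O(1)}$, and each point and each tree can be constructed in time $T$.*

**Proof.** Put $q=1-\epsilon$. A *chain* $A(z,x)$ is a composition of steps acting on a real number $z$. A step is either *affine* or a *kink*:

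$$z\mapsto\alpha z+g(x)\quad(\alpha>0),\qquad\qquad z\mapsto qz+\epsilon\min\{z,g(x)\},$$

where $g$ is an affine function. A kink is *tied* if the two arguments of its minimum are equal. Near a point with no tied kink, a chain is affine and strictly increasing in $z$.

*From chains to trees.* An affine step can be moved in front of a kink by applying it to the kink's threshold. Hence $A(0,x)$ is obtained from an affine function of $x$ by kinks alone. Replacing this initial function and every threshold $g$ by $u+\eta g$ turns the output into $u(x)+\eta A(0,x)$.

For small $\eta>0$, each $u+\eta g$ is the expectation of $f_x$ under a distribution close to uniform. Each kink is then a contaminated node with two children: the previous node, with nominal weight one, and a leaf. So $u(x)+\eta A(0,x)$ is the value of a contaminated tree.

*Two interlacing functions.* Fix rationals $q<\zeta<\rho<1$. Put $v_0=0$ and $v_{j+1}=v_j+\zeta q^j$, and define

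$$G(t)=\min_{0\le j<M}\{v_j+q^j(t-j)\},\qquad\tilde G(t)=\min_{0\le j<M}\{v_j+\rho q^j(t-j)\}.$$

We have $\zeta q^j<\rho q^j<q^j<\zeta q^{j-1}$. Thus, at $t=j$, line $j$ is the unique minimizer in both functions. They both equal $v_j$ there, but their slopes differ.

In each function, consecutive slopes have ratio $q$. Each is therefore an affine step followed by $M-1$ kinks with constant thresholds, none of which is tied at $t=0,\dots,M-1$. The same holds, with $t$ rescaled, for $G_i(t)=\tau_iG(t/\tau_i)$ and $\tilde G_i(t)=\tau_i\tilde G(t/\tau_i)$. The scales $\tau_i>0$ are chosen below.

*The recursion.* Let $A_0(z,x)=z+x_1-\frac12$ and $B_0(z,x)=z+x_2-\frac12$. Define

$$A_i(z,x)=B_{i-1}\big(G_i(A_{i-1}(z,x)),x\big),\qquad B_i(z,x)=B_{i-1}\big(\tilde G_i(A_{i-1}(z,x)),x\big).$$

These chains have $O(2^iM)$ steps. For each string $a$ of length $i$, we construct $x_a\in(0,1)^2$ such that, at $(0,x_a)$:

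- $A_i=B_i=0$, and no kink is tied;
- the gradients of $A_i$ and $B_i$ with respect to $x$ are independent;
- every copy of $G_p$ or $\tilde G_p$ uses line $a_p$, for all $p\le i$.

For $i=0$, take $(\frac12,\frac12)$. Given $x_a$ at stage $i-1$, let $A$ and $B$ be the affine forms of $A_{i-1}$ and $B_{i-1}$ near $(0,x_a)$. For a new digit $j$, define $x_{aj}$ as the unique solution of

$$A(0,x)=\tau_ij,\qquad B(\tau_iv_j,x)=0.$$

If $\tau_i$ is small enough, then $x_{aj}\in(0,1)^2$, and the points $(0,x_{aj})$ and $(\tau_iv_j,x_{aj})$ put all earlier kinks strictly on the same sides as $(0,x_a)$ does. This proves the first and third properties. The two new gradients are

$$\nabla B+(\partial_zB)\,q^j\,\nabla A\qquad\text{and}\qquad\nabla B+(\partial_zB)\,\rho q^j\,\nabla A.$$

They are independent because $\partial_zB>0$ and $\rho\ne1$.

*Precision.* Consider the affine forms of all intermediate values and thresholds in $A_i$ and $B_i$, for all choices of sides at the kinks. Let $2^{\beta_i}$ bound both the magnitudes of their coefficients and a common denominator.

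A point $x_a$ at stage $i$ solves a $2\times2$ system in these forms. The determinant of that system, the distance from $x_a$ to the boundary of the square, and the differences between the arguments of the kinks are all non-zero rationals with $O(\beta_i)$ bits. They are therefore at least $2^{-O(\beta_i)}$ in absolute value.

It follows that $\tau_{i+1}=2^{-C(\beta_i+M)}$ is small enough, for a constant $C$ depending only on $\epsilon,\zeta,\rho$. Composing three chains then gives $\beta_{i+1}=O(\beta_i+M)$. Hence $\beta_d=2^{O(d)}M$.

*Reading $a_p$.* In one copy of $G_p$ inside $A_d$, raise line $j$ by $\xi s(j)$ for every $j$. Take $\xi=2^{-C'(\beta_d+M)}$ with a sufficiently large constant $C'$. The slopes are unchanged and every line remains active somewhere, so we still have a chain. No kink changes side at any $(0,x_a)$.

The output at that point changes from zero to $\xi s(a_p)$ times the slope of the remaining steps. This slope is at least $2^{-O(2^dM)}$. Now convert the chain into a tree as above. The conversion takes time polynomial in the length of the chain and in $\beta_d$, and so $\log(1/\eta)$ obeys the same bound. □

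**Theorem 4** *(Deep trees).* *Under SETH, for every $k\ge4$ and every rational $\epsilon\in(0,1)$, contaminated trees do not admit a cache. The proof uses precision $\beta=N^{o(1)}$.*

**Proof.** Suppose that a cache exists with constants $c\geq1$ and $\gamma<1$. Given a formula, take $P=d=\lfloor cn/((1+c)b)\rfloor$. Then $n_2=n/(1+c)+O(\sqrt n)$, and $T=2^{O(\sqrt n)}$ in Lemma 5.

Apply Lemma 1 to the test tree. At input $(y,\kappa,p)$, attach the tree of Lemma 5 for $p$ and $s_{y,\kappa,p}$. The result is a contaminated tree of size $N=2^{n_2+O(\sqrt n)}$.

If $V(a)=0$, its value at $f_{x_a}$ is $\psi^3(u(x_a))$. Otherwise, its value is at least $\psi^3(u(x_a)+2^{-T}/m)$. Precision $\beta=2^{O(\sqrt n)}=N^{o(1)}$ suffices to specify the instance and to distinguish these cases.

Building the tree, preprocessing it and asking all $2^{n_1}$ queries therefore decides satisfiability in time

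$$\big(2^{cn_2}+2^{n_1+(1-\gamma)n_2}\big)\,2^{O(\sqrt n)}.$$

Both exponents in the parentheses are at most $(1-\gamma/(1+c))n+O(\sqrt n)$, contradicting SETH. □

The same construction gives an unconditional contrast with the polynomial counts in the proof of Theorem 3.

**Corollary 1** *(Extreme points).* *For $k=4$, there are contaminated trees of arbitrarily large size $N$ whose set of distributions has a convex hull with $N^{\Omega(\log N)}$ extreme points.*

**Proof.** Take $M=2^d$. Convert $A_d$ and $B_d$ into trees using the same $\eta$, and average them using Lemma 1. The resulting tree has size $O(4^d)$. Up to a positive factor and an affine term, its value at $f_x$ is $A_d(0,x)+B_d(0,x)$.

Suppose that this sum has the same affine form near $x_a$ and $x_{a'}$. By concavity, it is affine on the convex hull of two neighbourhoods of these points. Both summands are concave, so both are affine there. They have independent gradients and vanish at both points, which forces $x_a=x_{a'}$. The lines used at this point determine the digits, so $a=a'$.

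There are thus at least $M^d=2^{d^2}$ distinct affine pieces, and each requires a different extreme point. □

## 7. Conclusions

We have determined, under SETH, the optimal exponent for batches of lower expectations of one variable with a fixed number $k\geq3$ of values. For contaminated circuits with cycles, and for trees with listed credal sets, the better of tabulation and repeated use of the algorithm of [12] is optimal up to subpolynomial factors. Contaminated trees do admit fast caches when they have logarithmic height or the variable is ternary. Under SETH, they admit none in general once the variable has four values.

These are worst-case statements, compatible with the practical gains from caching reported in [5]. Two questions remain. We have not optimized the preprocessing exponent in Theorem 3. We also do not know whether the hardness for deep contaminated trees persists when the precision is only polylogarithmic.
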